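# Critic Repair: Optimal Safety Bounds for Probabilistic Shielding in Continuous Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield that relies on a learned cost critic inherits that critic's error. For their shield ProSh, Hamel-De le Court, Ohlmann and Belardinelli prove that an error $\Delta$ raises the expected cost by at most $2\Delta/(1-\gamma)$. We determine how far this guarantee can be improved in continuous control. For unknown $\beta$-smooth dynamics with time step $h$, noise level $\sigma$ and a Lipschitz minimal cost, the smallest constraint violation that any shield can guarantee is
$$
\Theta\!\left(\frac{1}{1-\gamma}\,\min\Big\{1,\ \Delta,\ (h\Delta)^{\frac{\beta}{\beta+1}}+(h\sigma^2)^{\frac{\beta}{2\beta+1}}\Big\}\right).
$$
There is no logarithmic gap, and the exponents do not depend on the dimension. The lower bound covers randomized shields with unlimited memory and computation. The upper bound is attained by the budget rule of ProSh with a critic that is repaired during the episode, and optimality in deterministic environments is preserved. Thus, for deterministic Lipschitz systems with horizon $H=1/h$, the violation drops from $\Delta H$ to $\sqrt{\Delta H}$ and no further. Under Brownian noise, the original bound has the optimal order whenever it is non-trivial.

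## 1 Introduction

Safe Reinforcement Learning asks an agent to maximize reward while its expected discounted cost stays below a threshold. A shield enforces this constraint by correcting the agent's choices at run time [2]. When the dynamics are unknown, the shield needs some other source of information. ProSh [8] uses a *backup critic*, which estimates the least cost achievable after each action.

If the critic has uniform error $\Delta$ and the cost discount factor is $\gamma$, every policy shielded by ProSh exceeds its budget by at most $2\Delta/(1-\gamma)$. In deterministic environments, an extra budget of the same size preserves optimality. These margins are large in the control tasks for which the method is intended. With the value $\gamma=0.995$ used in [8], the error is multiplied by 400. An error of half the maximal one-step cost already makes the guarantee vacuous.

We ask whether a different shield can do better with the same information. In a control system the state moves little in one step, so recent transitions say something about the next ones. We show exactly how much this is worth. Our contributions are the following.

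1. We prove a lower bound on the violation of every shield whose guarantee rests on the accuracy of a critic (Theorem 1).
2. We extend the safety and optimality guarantees of ProSh to critics that change within an episode (Theorem 2).
3. We introduce *critic repair*, which matches the lower bound up to a constant factor (Theorem 3 and Corollary 1).

All proofs are given in Appendix A.

*Related Work.* The closest result is the safety theorem of [8]. To our knowledge, the minimax rate studied here was not known, even for the simpler task of minimizing cost with an approximate critic.

**Probabilistic shielding** with a known model is developed in [9, 11], and with a learned robust model in [10]. The critic-based shield of [15] has a guarantee that accumulates Bellman and prediction errors along the episode. We ask how small such an accumulation can be made.

**Error amplification** by $1/(1-\gamma)$ is classical for greedy policies, and is tight for them [20, 4]. The degradation of Q-values under small time steps is discussed in [3, 21]. Q-values have also been studied as advice, in tabular learning [7] and alongside a trusted baseline controller [17].

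**Feedback synthesis** from non-smooth value functions goes back to extremal and proximal aiming [13, 6]; see also [14]. These methods use the dynamics. The square-root trade-off between value error and sampling period that they suggest is the case $\beta=1$, $\sigma=0$ of our rate. Control from local estimates along a single trajectory appears in [18].

**Non-stationary bandits** exhibit the exponent $\beta/(2\beta+1)$ [5, 12]. Our second lower-bound construction transfers their testing argument to transition noise. Our algorithm borrows discounted least squares [19], switching when a determinant doubles [1], and the quadratic-form recursion of Lai and Wei [16].

## 2 Background

This section defines the environments and the shielding problem.

### 2.1 Key Concepts

**Parameters.** We fix a dimension $n\ge2$, a smoothness $\beta>0$, a constant $L\ge1$ and a compact metric action space $A$. We also fix a finite-dimensional space $\Psi$ of continuous functions on $A$ that contains the constants and has dimension at least two. For finite $A$, it can consist of all functions. For control-affine systems, it consists of the affine functions.

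The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide positive constants that depend only on $(n,\beta,L,A,\Psi)$. Our bounds are uniform over
$$
h\in(0,1],\qquad \gamma\in[\tfrac12,1)\ \text{ with }\ 1-\gamma\le 2Lh,\qquad \sigma\ge0,\qquad\Delta>0 .
$$
The condition on $\gamma$ says that the state can travel a constant distance within the horizon.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $\mathcal P$ be the span of the functions $(s,a)\mapsto\psi(a)s^\alpha$, where $\psi\in\Psi$ and $s^\alpha$ is a monomial on $\mathbb R^n$ of degree less than $\beta$.

**Definition 1 (Regular CMDP).** Consider a Constrained Markov Decision Process (CMDP) on $\mathbb R^n$ with cost function $c$ and transitions
$$
s_{t+1}=s_t+h\big(f(s_t,a_t)+\xi_t\big),
$$
where the $\xi_t$ are independent with law $\nu$. Let $V^*(s)$ be the least expected discounted cost from $s$, and put $g=(f,c)$. The CMDP is *regular* if:

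- **(R1)** $\|f\|\le1$, $0\le c\le1$, and each coordinate of $\xi_t$ is centered and $\sigma$-sub-Gaussian;
- **(R2)** for each coordinate $g^j$ and each state $s'$, some $p\in\mathcal P$ satisfies $|g^j(s,a)-p(s,a)|\le L\|s-s'\|^\beta$ for all $(s,a)$;
- **(R3)** $V^*$ is $(L/h)$-Lipschitz.

Condition (R2) is Hölder smoothness in its Taylor form. The scale in (R3) reflects that covering a unit distance takes about $1/h$ steps. For $\beta=1$ and $1-\gamma=2Lh$, (R3) is automatic: since $L+\gamma(1+Lh)/h\le1/h$, the Bellman operator preserves $(1/h)$-Lipschitz functions. Rewards and their discount factor are arbitrary.

**Policies** may use private randomness and all past states, actions and costs. We write $c_t=c(s_t,a_t)$ and $\mathcal C(\pi)=\mathbb E_\pi\sum_t\gamma^tc_t$. We let $\mathcal H_t$ be the history just before the choice at step $t$, and $\mathcal F_t$ the history just after it. The noise $\xi_t$ is independent of $\mathcal F_t$.

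**Critics.** The optimal critic of a CMDP $\mathcal M$ is
$$Q^*_{\mathcal M}(s,a)=c(s,a)+\gamma\,\mathbb E\,V^*\big(s+hf(s,a)+h\xi\big),$$
and $V^*=\min_aQ^*_{\mathcal M}$. A critic $Q$ is *$\Delta$-accurate* if $\|Q-Q^*_{\mathcal M}\|_\infty\le\Delta$.

### 2.2 The Shielding Problem

**Definition 2 (Violation of a shield).** A *shield* is given the parameters above, the law $\nu$, a critic $Q$, an initial state $s_0$ and a threshold $d$. It is not given $f$ or $c$. At each step it reads the history and a proposal from the agent, and chooses an action, possibly at random.

Its *worst-case violation* is the supremum of $\mathcal C-d$. The supremum ranges over all agents, regular CMDPs, $\Delta$-accurate critics, initial states and feasible thresholds $d\ge V^*(s_0)$.

As in [8], whatever was learned in earlier episodes enters the guarantee only through $\Delta$.

*A motivating example.* Fix, for the rest of the paper, a function $\omega\in\Psi$ with minimum $-1$ and maximum $1$. Take a motionless system with $c(s,a)=\Delta(1+\omega(a))$ and $\Delta\le\frac12$. The constant critic $Q\equiv\Delta$ is $\Delta$-accurate and ranks all actions equally. ProSh therefore lets the agent pay $2\Delta$ forever, for a total of $2\Delta/(1-\gamma)$.

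So regularity alone does not improve the bound for ProSh. Here, however, a few observed costs would expose the mistake. A lower bound for all shields has to keep presenting new mistakes.

## 3 Theoretical Foundations

Our results are expressed through the rate
$$
\rho=\min\Big\{1,\ \Delta,\ \max\big\{(h\Delta)^{\frac\beta{\beta+1}},\ (h\sigma^2)^{\frac{\beta}{2\beta+1}}\big\}\Big\}.
$$

### 3.1 A Lower Bound for All Shields

**Theorem 1 (Unavoidable cost).** *There is a family of regular CMDPs that share a noise law, an initial state $s_0$, a minimal cost $v=V^*(s_0)$ and a $\Delta$-accurate critic, with the following property. Every policy $\pi$ satisfies*
$$
\mathcal C(\pi)-v\ \gtrsim\ \frac{\rho}{1-\gamma}
$$
*in some member of the family.*

A shield combined with a fixed agent is a policy, so the theorem applies to every shield.

Intuitively, a $\beta$-smooth system can hide a new feature of size $\varepsilon=(mh)^\beta$ every $m$ steps. Our first construction hides obstacles that can be sensed only when it is too late to avoid them. An informed controller meets at most one of them, so a critic with error about $m\varepsilon$ need not reveal any. Our second construction hides which action is better. Noise masks this for $m$ steps when $m\varepsilon^2\lesssim\sigma^2$. The two conditions produce the two exponents in $\rho$.

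### 3.2 Changing Critics, Safety and Optimality

A *critic schedule* is a sequence of continuous functions $W_t:\mathbb R^n\times A\to[0,\frac1{1-\gamma}]$, where $W_t$ is computed from the observations up to $s_t$. Put $V_t=\min_aW_t$.

**Definition 3 (Shielded policy).** Starting from a risk $x_0\ge V_0(s_0)$, a *shielded* policy samples pairs $(a_t,y_t)$ such that
$$
y_t\ge W_t(s_t,a_t),\qquad \mathbb E[y_t\mid\mathcal H_t]\le x_t .
$$
The risk is then updated by
$$
x_{t+1}=V_{t+1}(s_{t+1})+\frac{y_t-W_t(s_t,a_t)}{\gamma}.
$$

For a constant schedule this is the rule of [8], with their risk divided by $\gamma$ and not confined to an interval. Their shield-map enforces it. It raises each proposed $y$ to at least $W_t(s_t,a)$. It then mixes in a minimizer of $W_t(s_t,\cdot)$, with $y=V_t(s_t)$, until the mean of $y$ is at most $x_t$. This is possible because $x_t\ge V_t(s_t)$ always holds. Proposals that already obey the rule are left unchanged.

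**Definition 4 (Residual).** Let
$$
e_t=\mathbb E\big[c_t+\gamma V_{t+1}(s_{t+1})-W_t(s_t,a_t)\,\big|\,\mathcal F_t\big].
$$
A schedule has *residual at most $B$* if $\mathbb E\sum_t\gamma^t|e_t|\le B$ under every policy.

**Theorem 2 (Safety and optimality).** *Suppose a schedule has residual at most $B$. Then $V_0(s_0)\le V^*(s_0)+B$, and:*

*(i) every shielded policy has cost at most $x_0+B$;*

*(ii) in a deterministic environment, every policy with cost at most $d$ has the same law of paths as some shielded policy started at $x_0=d+B$.*

The shielded policy in (ii) attaches one risk to each action, and may depend on the history.

## 4 Safe Shielding through Critic Repair

It remains to build a schedule with residual $O(\rho/(1-\gamma))$.

### 4.1 The Algorithm

Call a regular CMDP with noise law $\nu$ *plausible* if $Q$ is $\Delta$-accurate for it. The true environment is plausible. We use the exact critic of a plausible model that fits the recent transitions. While the model is kept, $e_t$ depends only on its prediction error. Replacing the model costs $O(\Delta)$, because all plausible critics are close to $Q$. The critic error is thus paid once per replacement instead of once per step.

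If $\rho=1$, we take $W_t\equiv0$. If $\rho=\Delta$, we keep the critic of one plausible model throughout. In the remaining case, translate the coordinates so that $s_0=0$, and set
$$
m=\lceil\rho^{1/\beta}/h\rceil,\qquad \lambda=e^{-1/m}.
$$
Let $\phi(s,a)\in\mathbb R^D$ list a fixed basis of $\mathcal P$, and write $\phi_t=\phi(s_t,a_t)$. Define
$$
G_{-1}=m\rho^2\,\mathrm{Id},\qquad G_t=\lambda G_{t-1}+\phi_t\phi_t^\top,\qquad \iota_t=\log\frac{\det G_t}{\det(\lambda G_{t-1})}.
$$
The *filtered* version of a scalar sequence $(v_t)$ is
$$
\hat v_t=\phi_t^\top G_t^{-1}\sum_{i\le t}\lambda^{t-i}\phi_iv_i .
$$
Vector sequences are filtered coordinatewise. We apply the filter to the observations
$$Y_t=\big((s_{t+1}-s_t)/h,\ c_t\big)=g(s_t,a_t)+(\xi_t,0).$$

**Algorithm 1: Critic repair.** Set $k=0$ and repeat the following *epoch*.

1. Choose a plausible model $\mathcal M'$, with $g'=(f',c')$, whose loss $\sum_{i<k}\lambda^{k-i}\|g'(s_i,a_i)-\hat Y_i\|^2$ is within $m\rho^2$ of the infimum.
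2. For $t=k,k+1,\dots$, shield the agent with $W_t=Q^*_{\mathcal M'}$.
3. End the epoch after the first step $t$ with $\sum_{i=k}^t\iota_i>\log2$. Call this step *final*, and set $k=t+1$.

The maps $g'$ are continuous by (R2), so the plausible ones contain a sequence that is dense for locally uniform convergence. Taking its first suitable element makes Step 1 measurable.

### 4.2 Guarantees

**Theorem 3 (Residual of critic repair).** *In every regular CMDP for which $Q$ is $\Delta$-accurate, the schedule above has residual at most $B=K\rho/(1-\gamma)$, where $K$ depends only on $(n,\beta,L,A,\Psi)$.*

Combining Theorems 1–3 gives the main result.

**Corollary 1 (Optimal safety bound).** *The least worst-case violation of a shield is $\Theta(\rho/(1-\gamma))$. Critic repair started at $x_0=d+B$ has violation at most $2B$, and preserves the constrained optimum in deterministic environments.*

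The same rate describes the margin needed for exact safety. If $d\ge V^*(s_0)+2B$, starting at $x_0=d-B$ gives no violation. By Theorem 1, a margin of smaller order does not suffice for any shield.

The table specializes the result to $H=1/(1-\gamma)=1/h$ and $\Delta\le H$. The bound of [8] is $2\Delta H$ in every row.

| Environment | Optimal order of the violation |
|---|---|
| Deterministic, Lipschitz | $\min\{\Delta H,\ \sqrt{\Delta H}\}$ |
| Deterministic, $\beta$-smooth | $\min\{\Delta H,\ \Delta^{\frac\beta{\beta+1}}H^{\frac1{\beta+1}}\}$ |
| Noisy velocity, $\sigma=1$ | $\min\{\Delta H,\ \Delta^{\frac\beta{\beta+1}}H^{\frac1{\beta+1}}+H^{\frac{\beta+1}{2\beta+1}}\}$ |
| Brownian noise, $\sigma^2=H$ | $\min\{\Delta H,\ H\}$ |

**Remark 1 (On the scope of the upper bound).** Algorithm 1 is given neither the dynamics nor the cost function, but it fits models during the episode. It needs the bound $\Delta$, the regularity parameters and the noise law. We make no claim that Step 1 can be carried out efficiently.

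## 5 Conclusion

We determined the best safety guarantee that the accuracy of a backup critic can support in regular control systems. For $\Delta\le1$, the linear amplification in ProSh is unavoidable exactly when $\Delta\lesssim h^\beta+(h\sigma^2)^{\beta/(2\beta+1)}$. For larger errors it can be reduced, without changing the budget rule. In the deterministic rows of the table, a relative critic error $\delta=\Delta/H$ gives a relative violation $O(\delta^{\beta/(\beta+1)})$, however small the time step.

Finding an efficient form of critic repair, and adapting to unknown $\Delta$ and $\beta$, remain open.

## A Technical Appendix: Theoretical Analysis

We repeatedly turn bounds on partial sums into discounted bounds with the identity
$$
\sum_t\gamma^tv_t=(1-\gamma)\sum_t\gamma^t\sum_{i\le t}v_i\qquad(v_t\ge0).\tag{1}
$$

### A.1 Proof of Theorem 1

**Common setup.** We use two state coordinates $(u,z)$ and start at the origin. Any other coordinates stay constant. The coordinate $u$ is a noiseless clock with velocity $1$, so $u_t=th$. Set
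$$
m=\lceil\rho^{1/\beta}/h\rceil,\qquad \tau=mh,\qquad\varepsilon=\rho/K_0,
$$
where $K_0\ge6$ is a sufficiently large constant. Then $\tau^\beta\ge\rho$ and $\tau\le2$. Since $\gamma\ge4^{-(1-\gamma)}$ on $[\frac12,1]$, we have $\gamma^t\ge4^{-2Lht}$. In particular, $\gamma^m\ge4^{-4L}$.

Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes outside $(0,2)$ and equals $1$ on $[\frac12,1]$. For $j\ge1$, let $\eta_j(u)=\eta(u/\tau-8j)$, and call $(8j\tau,(8j+2)\tau)$ *window $j$*. Each window carries a sign $\theta_j\in\{-1,1\}$. We draw the signs independently and uniformly. It suffices to bound the cost of a policy on average over them.

The *test steps* of window $j$ are the steps $8jm+i$ with $m/2\le i\le m$. At these steps, $\eta_j(u_t)=1$. The set $T$ of all test steps satisfies
$$
\sum_{t\in T}\gamma^t\ \ge\ \frac m2\cdot\frac{\gamma^{9m}}{1-\gamma^{8m}}\ \ge\ \frac{\mu}{1-\gamma},\qquad \mu=\frac{4^{-36L}}{16}.\tag{2}
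$$

To check (R2), we use a scaling fact. Let $q=\lceil\beta\rceil-1$, and let $F$ have derivatives of orders $q$ and $q+1$ bounded by a constant. Its Taylor remainder of degree $q$ at displacement $y$ is $\lesssim\min\{\|y\|^q,\|y\|^{q+1}\}\le\|y\|^\beta$. Hence $s\mapsto\varepsilon F(s/\tau)$ satisfies (R2) with a constant $\lesssim\varepsilon/\tau^\beta\le1/K_0$. The windows are disjoint, so this applies uniformly in $\theta$ to the sums over $j$ below.

#### Case 1: $\rho\le(h\Delta)^{\beta/(\beta+1)}$

In this case $m\rho\le\rho+\rho^{1+1/\beta}/h\le2\Delta$. Fix a smooth $12$-periodic $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ on $[2,10]$. Take no noise, and
$$
f=(1,\omega(a)),\qquad c=\sum_{j\ge1}c^{(j)},\qquad c^{(j)}(u,z)=\varepsilon\,\eta_j(u)\,\chi(z/\tau+3\theta_j).
$$
Conditions (R1) and (R2) hold for large $K_0$.

**The minimal cost.** The function $z\mapsto\chi(z/\tau+3\theta_j)$ vanishes on intervals of length $2\tau\ge2h$. Every point is within $5\tau$ of one of them. With moves $\pm h$, a controller that knows $\theta_j$ can reach such an interval in at most $5m$ steps and remain there. Hence $V^*(s_0)=0$.

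Let $V^{(j)}$ be the minimal cost when only $c^{(j)}$ is charged. Clearly $V^*\ge V^{(j)}$ for all $j$. Given a state $(u,z)$, take the least $j\ge1$ with $u<(8j+2)\tau$. Act optimally for $c^{(j)}$ until the clock is at least $(8j+2)\tau$. It is then below $(8j+3)\tau$, which leaves $5m$ steps before the next window. Every later window can therefore be crossed at no cost. It follows that
$$V^*=\sup_jV^{(j)}.$$

**The critic and (R3).** A path spends at most $2m$ steps in a window. Hence $0\le Q^*\le\varepsilon+2m\varepsilon\le\Delta$, and $Q\equiv0$ is $\Delta$-accurate for every $\theta$.

Two paths that start at $s$ and $s'$ and use the same actions keep the same displacement. Their costs $c^{(j)}$ differ in at most $4m$ steps, each time by $\lesssim\varepsilon\|s-s'\|/\tau$. So every $V^{(j)}$, and hence $V^*$, has Lipschitz constant $\lesssim\varepsilon/h$. This gives (R3) for large $K_0$.

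**The cost of any policy.** The position $z_{8jm}$ is independent of $\theta_j$, because no earlier observation depends on that sign. For at least one value of $\theta_j$, the number $z_{8jm}/\tau+3\theta_j$ lies in $[3,9]$ modulo $12$. During the next $m$ steps, $z/\tau$ moves by at most $1$. So, with probability at least $\frac12$, the policy pays $\varepsilon$ at every test step of window $j$. By (2), its average cost is at least
$$\frac{\mu\varepsilon}{2(1-\gamma)}\gtrsim\frac{\rho}{1-\gamma}.$$

#### Case 2: $\rho>(h\Delta)^{\beta/(\beta+1)}$

Now $\rho\le(h\sigma^2)^{\beta/(2\beta+1)}$. Also $\rho^{1+1/\beta}>h\Delta\ge h\rho$, so $m\le2\rho^{1/\beta}/h$ and $m\rho^2\le2\sigma^2$. Give the coordinate $z$ Gaussian noise $\xi_t$ of variance $\sigma_0^2=m\varepsilon^2$. Then $\sigma_0\le\sigma$ and $h\sigma_0^2=\tau\varepsilon^2\le1$.

Let $\kappa(z)=\frac12\tanh(z/\Lambda)$. By the scaling fact, we can fix a constant $\Lambda\ge1$ for which $\kappa$ satisfies (R2) with constant $\frac12$. Note that $0<\kappa'\le\frac12$. Define
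$$
f=\big(1,\ -\kappa(z)+\zeta(u,a)\big),\qquad c=\tfrac12+\kappa(z),\qquad \zeta(u,a)=\frac\varepsilon2\sum_{j\ge1}\eta_j(u)\big(1-\theta_j\omega(a)\big).
$$
We have $0\le\zeta\le\varepsilon\le\frac14$. Conditions (R1) and (R2) hold for large $K_0$.

**The minimal cost.** Let $U(z)$ be the expected discounted cost of the chain with $\zeta=0$ started at $z$. Both $c$ and $z\mapsto z-h\kappa(z)$ are increasing. Coupling the noise therefore shows that no policy costs less than $U$. Choosing $\omega(a)=\theta_j$ in window $j$ attains $U$. Thus $V^*(u,z)=U(z)$ for every $\theta$.

Along this chain, put $P_t=\prod_{i<t}(1-h\kappa'(z_i))\in(0,1]$. By dominated convergence,
$$
U'(z)=\mathbb E\sum_t\gamma^t\kappa'(z_t)P_t .
$$
Since $h\kappa'(z_t)P_t=P_t-P_{t+1}$, we get $0\le U'\le1/h$. This proves (R3).

For $t\le1/h$, we have $P_t\ge\frac12$ and $\gamma^t\ge4^{-2L}$. The accumulated noise has variance $h^2\sigma_0^2t\le1$, so $|z_t-z|\le3$ with probability at least $\frac34$. There are at least $1/h$ such steps, and $\kappa'$ decreases in $|z|$. Therefore
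$$
U'(z)\gtrsim\kappa'(|z|+3)/h.\tag{3}
$$

**The critic.** With $z^+=z-h\kappa(z)+h\xi$,
$$
Q^*(s,a)-V^*(s)=\gamma\,\mathbb E\big[U(z^++h\zeta(u,a))-U(z^+)\big]\in[0,\varepsilon].
$$
As $\varepsilon\le\Delta$, the critic $Q(s,a)=U(z)$ is $\Delta$-accurate for every $\theta$.

Let $\Lambda_1=80\Lambda/\mu$. Since $|h\xi|\le2$ with probability at least $\frac34$, (3) gives
$$
Q^*(s,a)-V^*(s)\gtrsim\varepsilon\qquad\text{if }|z|\le\Lambda_1\text{ and }\zeta(u,a)\ge\varepsilon/2.\tag{4}
$$

**The state is usually in this range.** Treating $|z|\ge2\Lambda$ and $|z|<2\Lambda$ separately gives $z(-\kappa(z)+\zeta)\le\Lambda-|z|/5$. Under any policy,
$$
\mathbb E[z_{t+1}^2-z_t^2]\le2h\big(\Lambda-\tfrac15\mathbb E|z_t|\big)+h^2+h^2\sigma_0^2\le2h\big(2\Lambda-\tfrac15\mathbb E|z_t|\big).
$$
Summing from $z_0=0$ yields $\sum_{i\le t}\mathbb E|z_i|\le10\Lambda(t+1)$. By (1) and Markov's inequality,
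$$
\sum_t\gamma^t\Pr(|z_t|>\Lambda_1)\le\frac{\mu}{8(1-\gamma)}.\tag{5}
$$

**The cost of any policy.** Let $t$ be a test step of window $j$, and fix all other signs. Compare the laws of the history up to $a_t$ under $\theta_j=1$ and $\theta_j=-1$. The cost functions agree. At most $m$ transition kernels differ, each by a shift of at most $h\varepsilon$ in a Gaussian of standard deviation $h\sigma_0$.

By the chain rule, the Kullback–Leibler divergence is at most $m\varepsilon^2/(2\sigma_0^2)=\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence $\Pr(\theta_j\omega(a_t)\le0)\ge\frac14$, and on this event $\zeta(u_t,a_t)\ge\varepsilon/2$.

Telescoping gives $\mathcal C(\pi)-V^*(s_0)=\mathbb E\sum_t\gamma^t(Q^*(s_t,a_t)-V^*(s_t))$, and every term is nonnegative. By (2), (4) and (5), the average of this quantity over $\theta$ is
$$
\gtrsim\varepsilon\Big(\frac{\mu}{4(1-\gamma)}-\frac{\mu}{8(1-\gamma)}\Big)\gtrsim\frac\rho{1-\gamma}.\qquad\blacksquare
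$$

### A.2 Proof of Theorem 2

Put $\delta_t=W_t(s_t,a_t)-V_t(s_t)\ge0$. Telescoping $\gamma^tV_t(s_t)$ gives, for every policy,
$$
\mathcal C(\pi)=V_0(s_0)+\mathbb E\sum_t\gamma^t\delta_t+\mathbb E\sum_t\gamma^te_t.\tag{6}
$$
For a policy of minimal cost, this shows that $V_0(s_0)\le V^*(s_0)+B$.

**Safety.** The slack $w_t=x_t-V_t(s_t)$ of a shielded policy is nonnegative. Definition 3 gives $\delta_t+\gamma w_{t+1}=y_t-V_t(s_t)$, so $\mathbb E[\delta_t+\gamma w_{t+1}]\le\mathbb Ew_t$. Therefore $\mathbb E\sum_t\gamma^t\delta_t\le w_0$, and (6) yields $\mathcal C\le x_0+B$.

**Optimality.** Let $\mathcal C(\pi)\le d$, and define
$$
w_t^\pi=\mathbb E_\pi\Big[\sum_{i\ge t}\gamma^{i-t}\delta_i\ \Big|\ s_0,a_0,\dots,s_t\Big].
$$
By (6), $V_0(s_0)+w^\pi_0\le d+B=x_0$.

In a deterministic environment, $w^\pi_{t+1}$ is a function of the path up to $a_t$. We can thus sample $a_t$ from its conditional law under $\pi$ given the path, and attach the risk
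$$y_t=W_t(s_t,a_t)+\gamma w^\pi_{t+1}\ \ge\ W_t(s_t,a_t).$$
Then $\mathbb E[y_t\mid\mathcal H_t]=V_t(s_t)+w^\pi_t$ and $x_{t+1}=V_{t+1}(s_{t+1})+w^\pi_{t+1}$. So Definition 3 holds at every step, and the law of paths is that of $\pi$. $\blacksquare$

### A.3 Proof of Theorem 3

The critic of any plausible model is within $2\Delta$ of the true $Q^*$. By the Bellman equation for $Q^*$,
$$
|e_t|\le4\Delta\quad\text{whenever $W_t$ and $W_{t+1}$ are critics of plausible models.}\tag{7}
$$
This settles the case $\rho=\Delta$. If $\rho=1$, then $W_t\equiv0$ gives $|e_t|\le1$.

Assume from now on that $\rho<\min\{1,\Delta\}$. Then $\rho^{1+1/\beta}\ge h\Delta>h\rho$ and $\rho^{2+1/\beta}\ge h\sigma^2$. Consequently,
$$
\rho^{1/\beta}\le mh\le2\rho^{1/\beta},\qquad\Delta\le m\rho,\qquad\sigma^2\le m\rho^2.\tag{8}
$$

Fix any policy. Write $g_t=g(s_t,a_t)$, and identify $p\in\mathcal P$ with its coefficient vector, so that $p(s_t,a_t)=p^\top\phi_t$. We use $\sum_{j\ge0}\lambda^j\le2m$. By the matrix determinant lemma,
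$$
\ell_t:=\phi_t^\top G_t^{-1}\phi_t=1-e^{-\iota_t}\le\min\{1,\iota_t\}.
$$

**Local polynomials.** For $i\le t$, each coordinate of $\xi_i+\dots+\xi_{t-1}$ is sub-Gaussian with parameter $\sigma\sqrt{t-i}\le m+t-i$. With $\|f\|\le1$ and (8), this gives
$$
\mathbb E\|s_t-s_i\|^{2\beta}\lesssim\rho^2\Big(1+\frac{t-i}m\Big)^{2\beta}.\tag{9}
$$
Define
$$
b_t=m\rho^2\big(1+\lambda^t\|s_t\|^{2\beta}\big)+\sum_{i\le t}\lambda^{t-i}\|s_t-s_i\|^{2\beta}.
$$
By (9) and $s_0=0$, we have $\mathbb Eb_t\lesssim m\rho^2$.

Let $\tilde g$ be one coordinate of the map $(f,c)$ of any regular CMDP, and let $p$ be its polynomial from (R2) at $s_t$. On $\{\|s\|\le1\}\times A$, we have $|p(s,a)|\le1+L(1+\|s_t\|)^\beta$. Equivalence of norms on $\mathcal P$ gives $|p|^2\lesssim1+\|s_t\|^{2\beta}$. Thus
$$
p^\top\phi_t=\tilde g_t,\qquad \lambda^{t+1}m\rho^2|p|^2+\sum_{i\le t}\lambda^{t-i}(\tilde g_i-p^\top\phi_i)^2\lesssim b_t.\tag{10}
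$$

We now prove three lemmas. The first limits the frequency of repairs.

**Lemma 1.** *We have $I:=\mathbb E\sum_t\gamma^t\iota_t\lesssim\dfrac1{m(1-\gamma)}$.*

*Proof.* Since $|\phi_i|^2\lesssim1+\|s_i\|^{2\beta}$, (9) gives $\mathbb E\operatorname{tr}G_t\lesssim m(1+t/m)^{2\beta}$. By telescoping, the inequality $\det G_t\le(\operatorname{tr}G_t)^D$ and Jensen's inequality,
$$
\mathbb E\sum_{i\le t}\iota_i=\mathbb E\log\frac{\det G_t}{(m\rho^2)^D}+\frac{D(t+1)}m\lesssim1+\log\frac1\rho+\frac tm .
$$
By (1), $I\lesssim1+\log(1/\rho)+1/(m(1-\gamma))$. Finally, (8) and $1-\gamma\le2Lh$ give
$$
1+\log\frac1\rho\lesssim\rho^{-1/\beta}\le\frac2{mh}\le\frac{4L}{m(1-\gamma)}.\qquad\square
$$

The second lemma shows that the filtered observations are accurate.

**Lemma 2.** *Let $E_t=\sum_{i\le t}\lambda^{t-i}\|\hat Y_i-g_i\|^2$. Then $\mathbb E\sum_t\gamma^tE_t\lesssim\dfrac{m\rho^2}{1-\gamma}$.*

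*Proof.* It suffices to treat one coordinate, with $\xi=0$ for the cost coordinate. The filter is linear, so $\hat Y_i-g_i=(\hat g_i-g_i)+\hat\xi_i$.

**The bias.** Let
$$
J_t(p)=\lambda^{t+1}m\rho^2|p|^2+\sum_{i\le t}\lambda^{t-i}(g_i-p^\top\phi_i)^2 .
$$
Its minimizer $p_t$ satisfies $p_t^\top\phi_t=\hat g_t$. Hence
$$
\min J_t=\lambda J_{t-1}(p_t)+(g_t-\hat g_t)^2\ge\lambda\min J_{t-1}+(g_t-\hat g_t)^2 .
$$
Iterating from $\min J_{-1}=0$ and using (10),
$$\sum_{i\le t}\lambda^{t-i}(g_i-\hat g_i)^2\le\min J_t\lesssim b_t.$$
The expectation of the right side is $\lesssim m\rho^2$.

**The noise.** Put $Z_t=\sum_{i\le t}\lambda^{t-i}\phi_i\xi_i$ and $N_t=Z_t^\top G_t^{-1}Z_t$, with $Z_{-1}=0$ and $N_{-1}=0$. The vector $v=\lambda G_t^{-1}Z_{t-1}$ is $\mathcal F_t$-measurable, and
$$
\hat\xi_t=\phi_t^\top v+\ell_t\xi_t,\qquad N_t=v^\top G_tv+2\xi_t\,\phi_t^\top v+\ell_t\xi_t^2 .
$$
For positive definite $G$, we have $Z^\top G^{-1}Z\ge2v^\top Z-v^\top Gv$. This gives
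$$
\lambda N_{t-1}\ge2\lambda v^\top Z_{t-1}-\lambda v^\top G_{t-1}v=v^\top G_tv+(\phi_t^\top v)^2 .
$$
As $\xi_t$ is centered with variance at most $\sigma^2$,
$$
\mathbb E[N_t+\hat\xi_t^2\mid\mathcal F_t]\le\lambda N_{t-1}+\sigma^2(\ell_t+\ell_t^2)\le N_{t-1}+2\sigma^2\iota_t .
$$
Summing and applying (1), we obtain $\mathbb E\sum_t\gamma^t\hat\xi_t^2\le2\sigma^2I$. By Lemma 1 and (8),
$$
\mathbb E\sum_t\gamma^t\sum_{i\le t}\lambda^{t-i}\hat\xi_i^2\le4m\sigma^2I\lesssim\frac{m\rho^2}{1-\gamma}.\qquad\square
$$

The third lemma shows that the chosen model predicts well until its epoch ends.

**Lemma 3.** *If $t$ is a non-final step of an epoch with model $g'$, then $\|g'_t-g_t\|^2\lesssim\iota_t(b_t+E_t)$.*

*Proof.* Let the epoch start at $k$. The true model competes in Step 1, so
$$\sum_{i<k}\lambda^{t-i}\|g_i'-\hat Y_i\|^2\le E_t+m\rho^2.$$
It follows that
$$
\sum_{i<k}\lambda^{t-i}\|g'_i-g_i\|^2\le4E_t+2m\rho^2.\tag{11}
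$$
Let
$$
\tilde G=\lambda^{t-k+1}G_{k-1}=\lambda^{t+1}m\rho^2\,\mathrm{Id}+\sum_{i<k}\lambda^{t-i}\phi_i\phi_i^\top .
$$
We have $\tilde G\preceq G_t$. Since $t$ is not final, $\det G_t/\det\tilde G=\exp\sum_{i=k}^t\iota_i\le2$. The eigenvalues of $\tilde G^{-1}G_t$ are thus at least $1$ and have product at most $2$. So $G_t\preceq2\tilde G$.

Fix a coordinate, and let $p$ be the difference of the polynomials of $g'$ and $g$ at $s_t$. Applying (10) to both and using (11) gives $p^\top\tilde Gp\lesssim b_t+E_t$. In this coordinate, the Cauchy–Schwarz inequality yields
$$
(g'_t-g_t)^2=(p^\top\phi_t)^2\le\ell_t\,p^\top G_tp\le2\iota_t\,p^\top\tilde Gp\lesssim\iota_t(b_t+E_t).\qquad\square
$$

We can now prove Theorem 3. Whether step $t$ is final is determined by $\mathcal F_t$, so we may bound the two kinds of steps separately.

**Final steps.** The number of final steps up to $t$ is at most $\sum_{i\le t}\iota_i/\log2$. By (1), (7), Lemma 1 and (8),
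$$
\mathbb E\sum_{t\text{ final}}\gamma^t|e_t|\lesssim\Delta I\lesssim\frac{\rho}{1-\gamma}.
$$

**Non-final steps.** Here $V_{t+1}=V_t$ is the minimal cost of the current model. That model satisfies its own Bellman equation, with the same noise law. Hence
$$
e_t=c_t-c'_t+\gamma\,\mathbb E_{\xi\sim\nu}\big[V_t(s_t+hf_t+h\xi)-V_t(s_t+hf'_t+h\xi)\big].
$$
By (R3) for the model, $|e_t|\le(1+L)\|g'_t-g_t\|$. The Cauchy–Schwarz inequality and the three lemmas give
$$
\mathbb E\sum_{t\text{ non-final}}\gamma^t|e_t|\lesssim\Big(I\cdot\mathbb E\sum_t\gamma^t(b_t+E_t)\Big)^{1/2}\lesssim\Big(\frac1{m(1-\gamma)}\cdot\frac{m\rho^2}{1-\gamma}\Big)^{1/2}=\frac\rho{1-\gamma}.
$$
Adding the two bounds completes the proof. $\blacksquare$
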